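\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Rates for the Low Noise Limit of Particle Filters,\\ Uniformly in the Number of Particles and in Time}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the particle filters (PFs) of Zhumekenov, Beskos, Crisan, Jasra and Kantas for linear observations with noise of size $\Delta^{1/2}$. Those authors proved that, for a fixed number $N$ of particles and a fixed time, the $\mathbb{L}_r$-error converges as $\Delta\downarrow0$ to that of the PF for noiseless data. We show, under fewer assumptions, that the convergence is uniform in $N$ after the error is multiplied by $\sqrt N$. For smooth models with centered noise we find the rate: the $r$-th moments of the two errors differ by at most $C\Delta^{\min\{1,r/2\}}N^{-r/2}$ for all $N$ and $\Delta$. The power of $\Delta$ is optimal for every $r>0$. Under a mixing condition $C$ does not depend on time. We verify the assumptions for nonlinear signals with Gaussian and Student innovations.
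\end{abstract}

\section{Introduction}

Filtering is the recursive computation of the law of a hidden Markov chain $\{X_n\}_{n\ge0}$ given data $\{Y_n\}_{n\ge1}$. Particle filters (PFs) approximate this law by $N$ weighted samples, with an error of order $N^{-1/2}$; see \cite{delmoral}. This article concerns observations of the form
\begin{equation}\label{eq:obs}
Y_n=A_nX_n+\Delta^{1/2}\epsilon_n,
\end{equation}
where $\Delta$ is small or zero, so that the weights of the bootstrap PF collapse.

Zhumekenov et al.~\cite{source} avoid the collapse by running a PF on the affine space of pairs $(X_n,\epsilon_n)$ that satisfy \eqref{eq:obs}; a related sequential Markov chain Monte Carlo method is in \cite{smcmc}. The main result of \cite[Proposition 3.1]{source} is that, for fixed $n$ and $N$, the $\mathbb{L}_r$-error of this PF converges as $\Delta\downarrow0$ to its value at $\Delta=0$. The proof applies dominated convergence to the joint density of all the particles. It gives no rate, and it allows the required smallness of $\Delta$ to depend on $N$ and $n$. In practice $\Delta$ is fixed by the sensor while $N$ and $n$ are large. Whether stability in time passes from $\Delta=0$ to small $\Delta$ is raised, but not settled, in \cite[Remark 3.2]{source}.

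Two other lines of work compare nearby filtering models. Del Moral and Gerber \cite{dmg} obtain time-uniform perturbation bounds for Feynman--Kac flows, including flows with unstable signals. These control the distance between two exact filters, or between a PF and its target, rather than the difference between two Monte Carlo errors. Coupled PFs are analyzed in \cite{jasrayu} and, for noiseless observations and two discretization levels, in \cite{beh}. A mean square coupling bound loses a square root in our problem (Remark \ref{rem:coupling}), so we compare the laws of the errors directly. We know of no earlier rate for the limit in \cite{source}.

We obtain the following results.
\begin{itemize}
\item[(i)] The limit of \cite{source} holds uniformly in $N$ on the Monte Carlo scale. One of the assumptions of \cite{source}, which can fail for the Gaussian optimal proposal, is not needed (Proposition \ref{prop:unif}).
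\item[(ii)] For smooth models with centered noise, the $r$-th moments of the errors differ by at most $C\Delta^{\min\{1,r/2\}}N^{-r/2}$. Thus the mean square errors differ by $O(\Delta/N)$, although the proposals and weights move by an amount of order $\Delta^{1/2}$. No mixing or lower bound on the weights is required (Proposition \ref{prop:main}).
\item[(iii)] Under a mixing condition the same bounds hold uniformly in time (Proposition \ref{prop:main}).
\item[(iv)] The exponent $\min\{1,r/2\}$ cannot be improved for any $r>0$ (Proposition \ref{prop:sharp}).
\end{itemize}

Section \ref{sec:model} recalls the model and the algorithms. Section \ref{sec:results} states the convergence results. Section \ref{sec:examples} gives examples and lower bounds, and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{app}.

\section{Model and Particle Filters}\label{sec:model}

\subsection{State-Space Model}

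The constructions in this section are those of \cite[Section 3.1]{source}. The signal takes values in $\R^{d_x}$, starts at $x_0$, and has positive transition densities $f_k(x|x')$. In \eqref{eq:obs}, $A_k\in\R^{d_y\times d_x}$ has full row rank, $1\le d_y<d_x$, and the independent noises $\epsilon_k$ have positive densities $p_k$. The data $y_1,y_2,\dots$ are fixed. We use the parameter
$$s=\Delta^{1/2}\in[0,\overline s],\qquad 0<\overline s\le1.$$

Let $A_kx_k^\star=y_k$, let the columns of $V_k$ be an orthonormal basis of $\ker A_k$, and put $A_k^+=A_k^\top(A_kA_k^\top)^{-1}$. Write $\mathsf Z=\R^{d_x-d_y}$ and $\mathsf E=\mathsf Z\times\R^{d_y}$. A point $v=(z,e)\in\mathsf E$ represents the noise value $e$ and the state
$$u_k^s(v)=x_k^\star+V_kz-sA_k^+e .$$
With $u_0^s\equiv x_0$ and $\pi_0^s=\delta_{v_0}$, where $v_0=0$ is a dummy point, the filter in these coordinates is
\begin{equation}\label{eq:filter}
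c_k^s\,\pi_k^s(v)=\int\pi_{k-1}^s(dv')\,g_k^s(v',v),\qquad
g_k^s(v',v)=p_k(e)f_k\big(u_k^s(v)\,|\,u_{k-1}^s(v')\big).
\end{equation}
Here $c_k^s$ is the normalizing constant, and we identify measures with their densities.

\subsection{The Low and Degenerate Noise Algorithms}

Let $q_k^s(v|v')$ be positive proposal densities on $\mathsf E$, with $q_k^0(v|v')=p_k(e)q_k^\star(z|z')$. Set
$$w_k^s=g_k^s/q_k^s,\qquad \bar w_k^s=w_k^s/c_k^s,\qquad Q_k^s(v',dv)=\bar w_k^s(v',v)q_k^s(v|v')\,dv,$$
so that $\pi_k^s=\pi_{k-1}^sQ_k^s$. The PF starts from $\mu_0=\delta_{v_0}$. At time $k$ it draws $N$ conditionally independent parent--child pairs $\xi_k^i=(\hat v_{k-1}^i,v_k^i)$ from $\mu_{k-1}(dv')q_k^s(v|v')dv$, and sets
$$\Gamma_k=\frac1N\sum_{i=1}^N\bar w_k^s(\xi_k^i)\,\delta_{v_k^i},\qquad \mu_k=\frac{\Gamma_k}{\Gamma_k(1)}.$$
The constant $c_k^s$ cancels in $\mu_k$. We write $\E^s$ for expectation under this algorithm.

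For $s>0$ this is the low noise PF \cite[Algorithm 4]{source}. For $s=0$ the noise coordinates are independent draws from $p_k$ which influence nothing else, and the $z$-coordinates form the degenerate noise PF \cite[Algorithm 5]{source}. We write $\pi_k^\star,\bar w_k^\star,Q_k^\star$ for the corresponding objects on $\mathsf Z$. Functions and kernels defined on $\mathsf Z$ are extended to $\mathsf E$ by ignoring $e$.

As in \cite{source}, the test function $\varphi:\mathsf Z\to\R$ is bounded and measurable; we take $|\varphi|\le1$. The normalized error under $\E^s$ is
$$S_n=\sqrt N\,\{\mu_n(\varphi)-\pi_n^s(\varphi)\}.$$

\section{Low Noise Convergence Results}\label{sec:results}

\subsection{Uniformity in the Number of Particles}

\begin{itemize}
\item[(\textbf{A1})] For each $k$:
\begin{enumerate}
\item $q_k^s\to q_k^0$ pointwise as $s\downarrow0$;
\item $p_k(e)f_k(x|x')$ is continuous;
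\item $\sup_{s,v',v}w_k^s(v',v)<\infty$.
\end{enumerate}
\end{itemize}
These are three of the four conditions of \cite[Proposition 3.1]{source}. The fourth, which we drop, is
\begin{equation}\label{eq:dom}
\sup_{s,v',v}q_k^s(v|v')/q_k^0(v|v')<\infty .
\end{equation}
The next result is proved in Appendix \ref{app:unif}.

\begin{prop}\label{prop:unif}
Assume (A1). For every $n\in\mathbb N$, $r>0$ and $\varphi$,
$$\lim_{s\downarrow0}\ \sup_{N\ge1}\ \sqrt N\,\Big|\E^s\big[|\mu_n(\varphi)-\pi_n^s(\varphi)|^r\big]^{1/r}-\E^0\big[|\mu_n(\varphi)-\pi_n^\star(\varphi)|^r\big]^{1/r}\Big|=0 .$$
\end{prop}

\subsection{Rates and Uniformity in Time}

\begin{itemize}
\item[(\textbf{A2})] There are a measurable $L:\mathsf E\to[1,\infty)$ and positive probability densities $\lambda_k$ on $\mathsf E$ such that the following hold for each $k$, with constants independent of $(s,v',v)$.
\begin{enumerate}
\item $w_k^s(v',v)\le C$.
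\item $\log q_k^s(v|v')$ and $\log w_k^s(v',v)$ are twice continuously differentiable in $s$. Their first two derivatives are at most $CL(v')L(v)$ in absolute value.
\item $q_k^s(v|v')\le CL(v')L(v)\lambda_k(v)$. For each $p\ge1$ there are $C,m$ with $\int L(v)^pq_k^s(v|v')dv\le CL(v')^m$.
\end{enumerate}
\item[(\textbf{A3})] For each $k,z',z$, the derivatives $\partial_s\log q_k^s$ and $\partial_s\log w_k^s$ at $s=0$ have mean zero when $(e',e)$ has density $p_{k-1}(e')p_k(e)$. For $k=1$ the variable $e'$ is absent.
\item[(\textbf{A4})] The constants in (A2) 2.~and 3.~do not depend on $k$. Moreover, there are constants $B$ and $C_p$, $p\ge2$, such that for all $k,s,v',v''$,
$$\sup w_k^s\le B\inf w_k^s,\qquad \int\frac{q_k^s(v|v')^p}{q_k^s(v|v'')^{p-1}}\,dv\le C_p .$$
\end{itemize}
Assumption (A2) asks for smoothness and moments, and allows weights arbitrarily close to zero. Assumption (A3) expresses that the noise is centered. It holds if the two derivatives are linear in $(e',e)$ and the noise has mean zero, or if they are odd and the noise is symmetric. Assumption (A4) is a mixing condition, used only for uniformity in time. Unlike the usual two-sided bound on densities, it allows Gaussian kernels on $\R^{d_x}$.

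Put
$$\eps=\Delta\quad\text{if (A3) holds},\qquad \eps=\Delta^{1/2}\quad\text{otherwise}.$$
The following is our main result. Its proof occupies Appendices \ref{app:exact}--\ref{app:main}.

\begin{prop}\label{prop:main}
Assume (A2). For every $n\in\mathbb N$ and $r>0$ there is a $C<\infty$ such that the following hold for all $N\ge1$, $s\in[0,\overline s]$ and $|\varphi|\le1$.
\begin{enumerate}
\item If $F\in\mathcal C^2(\R)$ and $|F(y)|+|F'(y)|+|F''(y)|\le(1+|y|)^r$, then
\begin{equation}\label{eq:weak}
\big|\E^s[F(S_n)]-\E^0[F(S_n)]\big|\le C\eps .
\end{equation}
\item The moments of the errors satisfy
\begin{equation}\label{eq:moments}
\Big|\E^s\big[|\mu_n(\varphi)-\pi_n^s(\varphi)|^r\big]-\E^0\big[|\mu_n(\varphi)-\pi_n^\star(\varphi)|^r\big]\Big|\le\frac{C\,\eps^{\min\{1,r/2\}}}{N^{r/2}} .
\end{equation}
\item The $1$-Wasserstein distance between the laws of $S_n$ under $\E^s$ and $\E^0$ is at most $C\eps^{1/2}$.
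\end{enumerate}
If (A4) also holds, then $C$ does not depend on $n$.
\end{prop}

\begin{rem}
Assume (A2)--(A4) and let $r\ge2$. Whenever the $\mathbb{L}_r$-error of the degenerate noise PF is at least $cN^{-1/2}$, \eqref{eq:moments} shows that the ratio of the two $\mathbb{L}_r$-errors is within $Cc^{-r}\Delta$ of one. The noise level needed for a given relative agreement therefore depends on neither $N$ nor $n$.
\end{rem}

\begin{rem}
The proof telescopes along the backward functions of the degenerate noise PF, as in weak error analysis \cite{talay}. A Markov kernel that maps $\pi_k^s$ to $\pi_k^\star$ removes the displacement of the target, which would otherwise cost $\sqrt N\eps$. The noise coordinates are then averaged out one particle at a time by Lindeberg's method (see \cite{chatterjee}), which removes the terms of order $\Delta^{1/2}$. For uniformity in time we show that two derivatives of the backward functions decay at a geometric rate independent of $N$. That step uses the Hellinger tensorization idea of Karjalainen et al.~\cite{forget}, who proved that a PF forgets its state in $O(\log N)$ steps, and the proof of Harris' theorem in \cite{hm}. Since the weights depend on the parent, we first represent resampling by Poisson clocks; a different use of Poisson offspring numbers appears in \cite{poisson}.
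\end{rem}

\section{Nonlinear Signals with Additive Noise}\label{sec:examples}

\subsection{Optimal Proposals}

Consider the model
\begin{equation}\label{eq:additive}
Y_n=AX_n+\Delta^{1/2}\epsilon_n,\qquad X_n=b(X_{n-1})+\nu_n,
\end{equation}
where $b$ is twice continuously differentiable, the $\nu_n$ are i.i.d., and $\epsilon_n\sim\mathcal N(\mathsf m,\Sigma)$. All covariance and scale matrices are positive definite. Take $x_k^\star=A^+y_k$ and the optimal proposal $q_k^s(\cdot|v')\propto g_k^s(v',\cdot)$. The proofs for this section are in Appendix \ref{app:examples}.

\begin{prop}\label{prop:examples}
\begin{enumerate}
\item Let $\nu_n\sim\mathcal N(0,\Omega)$, and let $b$ and its first two derivatives have polynomial growth. Then (A1) and (A2) hold. If $b$ and the data sequence are bounded, then (A4) holds.
\item Let $\nu_n$ have a multivariate Student distribution, and let $b$ and its first two derivatives be bounded. Then (A1), (A2) and (A4) hold for every data sequence.
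\end{enumerate}
In both cases (A3) holds if $\mathsf m=0$.
\end{prop}

At any fixed time, the first case covers linear Gaussian models and the Lorenz-96 map with Gaussian innovations.

\subsection{Lower Bounds}

\begin{prop}\label{prop:sharp}
For every $r>0$ there are a Gaussian model \eqref{eq:additive} satisfying (A1)--(A4), a time $n\le2$, a function $\varphi$ and a $c>0$ such that, for all small $\Delta$,
$$\sup_{N\ge1}\big|\E^s[|S_n|^r]-\E^0[|S_n|^r]\big|\ge c\,\Delta^{\min\{1,r/2\}} .$$
There is also a Gaussian model satisfying (A1), (A2) and (A4) for which the left side is at least $c\Delta^{1/2}$. Finally, \eqref{eq:dom} can fail under (A1)--(A4).
\end{prop}

Under (A3), therefore, all three rates in Proposition \ref{prop:main} are optimal; for the Wasserstein distance take $r=1$. Without (A3) the rate in \eqref{eq:moments} is optimal for $r\ge2$.

\begin{rem}\label{rem:coupling}
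In the first example of the proof, with $N=1$, the error is a centered Bernoulli variable whose parameter moves by an amount of order $\eps$. Under every coupling the two errors are then at $\mathbb{L}_2$-distance at least $c\eps^{1/2}$. Hence a coupling followed by the triangle inequality cannot give \eqref{eq:moments} for $r=2$.
\end{rem}

\section{Conclusions}\label{sec:conc}

The low noise PF of \cite{source} matches the accuracy of its degenerate noise limit uniformly in the number of particles. For smooth models with centered noise the rate of this agreement is now known, and under mixing it is uniform in time. Our time-uniform bound does not cover unbounded drifts, for which we obtain the rate at each fixed time only. An extension to the drift conditions of \cite{whiteley} remains open. So do the best exponent for $r<2$ without (A3), and the corresponding results for the diffusion bridge algorithms of \cite[Section 4]{source}.

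\appendix
\section{Proofs and Auxiliary Results}\label{app}

\subsection{Notation and Moment Bounds}

Fix $n$. All time indices are at most $n$. The constants $C,m<\infty$ and $\rho\in(0,1)$ may change from line to line and may depend on moment exponents. They never depend on $s,N,\varphi,F$, and \emph{under (A4) they do not depend on $n$ or on any time index}. We omit the superscript $s$ when it is clear.

For a signed measure, $\|\nu\|=\sup_{|\psi|\le1}|\nu(\psi)|$. The overlap of two probability measures is the mass of their minimum. The symbol $\mathsf H$ denotes a separable Hilbert space with norm $|\cdot|$. We use the Marcinkiewicz--Zygmund inequality (see \cite{lt}): for i.i.d.~$\mathsf H$-valued $T_i$ and $p\ge2$,
\begin{equation}\label{eq:mz}
\Big\|N^{-1/2}\sum_{i=1}^N(T_i-\E T_i)\Big\|_p\le C\|T_1\|_p ,
\end{equation}
where $C$ depends only on $p$.

The product $c_1^s\cdots c_k^s$ is the integral of the bounded function $\prod_{l\le k}w_l^s$ against the probability density $\prod_{l\le k}q_l^s$. By Scheff\'e's lemma it is continuous at $s=0$ under (A1), and on $[0,\overline s]$ under (A2). It is positive. Hence there is a $B\ge2$ with $\bar w_k^s\le B$, after reducing $\overline s$ in the case of (A1). Under (A4) we have $1/B\le\bar w_k^s\le B$ for all $k$.

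Define
$$\eta_k(dv',dv)=\pi_{k-1}(dv')q_k(v|v')dv,\qquad \eta_k^N=\frac1N\sum_i\delta_{\xi_k^i},\qquad \psi^\flat(v')=\int\psi(v',v)q_k(v|v')dv .$$
Let $Q_{k,l}=Q_{k+1}\cdots Q_l$ and $h_{k,l}=Q_{k,l}(1)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/(2B)]$ and to $1$ on $[1/B,\infty)$. Put
$$\chi_k=\prod_{l=1}^k\chi(\Gamma_l(1)),\qquad I_k=\prod_{l=1}^k\mathbf 1\{\Gamma_l(1)\ge1/(2B)\}.$$
Then $\chi_k\le I_k$, and under (A4) both equal one.

The first lemma adapts standard stability arguments \cite[Chapters 4 and 7]{delmoral} to (A4).

\begin{lem}\label{lem:stab}
Assume (A4), and let $p\ge2$.
\begin{enumerate}
\item[(a)] $\|dQ_k(v',\cdot)/d\pi_k\|_{L^p(\pi_k)}\le C$. For any probability measures $\mu,\mu'$, the overlap of $\mu q_k$ and $\mu'q_k$ is at least $1/C$.
\item[(b)] For $k\le l$, we have $1/C\le h_{k,l}\le C$ and $\|Q_{k,l}(v,\cdot)-h_{k,l}(v)\pi_l\|\le C\rho^{l-k}$.
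\item[(c)] Start the PF from any probability measure $\mu_k=\mu$ at time $k<l$. For bounded $\psi:\mathsf E\to\mathsf H$,
$$\big\|\sqrt N(\mu_l-\pi_l)(\psi)\big\|_p\le C\|\psi\|_\infty\big(1+\rho^{l-k}\sqrt N\|\mu Q_{k+1}-\pi_{k+1}\|\big).$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $(a,a')\mapsto a^p/(a')^{p-1}$ is jointly convex, so the integral bound in (A4) extends to mixtures $a=\mu q_k$, $a'=\mu'q_k$. The first claim follows from $Q_k\le Bq_k$ and $\pi_k\ge\pi_{k-1}q_k/B$. By Markov's inequality the set $\{a\le2C_2a'\}$ has $a$-probability at least $1/2$. Hence the overlap is at least $1/(4C_2)$.

(b) Let $h=h_{k,l}$ and $M_k=\sup h/\inf h$. By Cauchy--Schwarz,
$$q_k(h)(v')\le C_2^{1/2}\,q_k(h^2)(v'')^{1/2}\le(C_2M_k)^{1/2}q_k(h)(v'').$$
Thus $M_{k-1}\le B^2(C_2M_k)^{1/2}$. Since $M_l=1$, we get $M_k\le B^4C_2$. The bounds on $h$ follow from $\pi_k(h)=1$.

The Markov kernels $Q_j(v',dv)h_{j,l}(v)/h_{j-1,l}(v')$ therefore dominate $q_j/C$. By (a), their Dobrushin coefficients are at most some $\rho<1$. Their product over $k<j\le l$ is $Q_{k,l}(v,\cdot)/h_{k,l}(v)$, and $\pi_l$ is a mixture of these measures over $v$. This proves (b).

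(c) Let $\|\psi\|_\infty\le1$ and $t_j=\mu_jQ_{j,l}(\psi)/\mu_j(h_{j,l})$. Then $t_l=\mu_l(\psi)$ and
$$t_j-t_{j-1}=\frac{\Gamma_j\big(Q_{j,l}(\psi-t_{j-1})\big)}{\Gamma_j(h_{j,l})},\qquad
t_k-\pi_l(\psi)=\frac{(\mu Q_{k+1}-\pi_{k+1})\big(Q_{k+1,l}(\psi-\pi_l(\psi))\big)}{\mu(h_{k,l})}.$$
Both denominators are at least $1/C$. Given the past, the first numerator is an average of $N$ centered i.i.d.~variables, bounded by $C\rho^{l-j}$ because of (b). Apply \eqref{eq:mz} and sum over $j$. Apply (b) to the second numerator.
\end{proof}

\begin{lem}\label{lem:fluct}
Assume (A1) or (A2). For $p\ge2$ and $\psi:\mathsf E^2\to\mathsf H$,
\begin{equation}\label{eq:fluct}
\|I_{k-1}\psi(\xi_k^i)\|_p+\big\|I_{k-1}\sqrt N(\eta_k^N-\eta_k)(\psi)\big\|_p\le C\|\psi\|_{L^{2p}(\eta_k)} .
\end{equation}
The event $\mathsf D=\{\min_{k\le n}\Gamma_k(1)\le1/2\}$ has probability at most $CnN^{-p/2}$. For bounded $\psi$ on $\mathsf E$, $\|\sqrt N(\mu_k-\pi_k)(\psi)\|_p\le C\|\psi\|_\infty$.
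\end{lem}

\begin{proof}
For $k=1$ the pairs are i.i.d.~with law $\eta_1$, and \eqref{eq:fluct} follows from \eqref{eq:mz}. Let $k\ge2$ and $\psi_1(v'',v')=\bar w_{k-1}(v'',v')\psi^\flat(v')$. Then $\eta_{k-1}(\psi_1)=\eta_k(\psi)$ and $\|\psi_1\|_{L^{2p}(\eta_{k-1})}\le B\|\psi\|_{L^{2p}(\eta_k)}$. The conditional mean of $\psi(\xi_k^i)$ is $\mu_{k-1}(\psi^\flat)$, and
\begin{equation}\label{eq:back}
I_{k-1}|\mu_{k-1}(\psi^\flat)|\le2B\,I_{k-2}|\eta_{k-1}^N(\psi_1)| .
\end{equation}
For $\psi\ge0$, induction gives $\E[I_{k-1}\psi(\xi_k^i)]\le(2B)^{k-1}\eta_k(\psi)$. Applied to $|\psi|^p$, this bounds the first term of \eqref{eq:fluct}. For the second term take $\eta_k(\psi)=0$. Bound $\eta_k^N(\psi)-\mu_{k-1}(\psi^\flat)$ by the conditional form of \eqref{eq:mz} and the first term. Then use \eqref{eq:back} and induction.

Under (A4) we stop both inductions after one step. By Lemma \ref{lem:stab}(a), $\psi_1^\flat=Q_{k-1}(\psi^\flat)$ is bounded by $C\|\psi\|_{L^2(\eta_k)}$. For $\psi\ge0$ this gives $\E[\psi(\xi_k^i)]\le C\|\psi\|_{L^2(\eta_k)}$. For centered $\psi$, the remaining term $\mu_{k-2}(\psi_1^\flat)$ is controlled by Lemma \ref{lem:stab}(c), started from $\pi_0$. So the constants are uniform in time.

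At the first $k$ with $\Gamma_k(1)\le1/2$ we have $I_{k-1}=1$ and $|(\eta_k^N-\eta_k)(\bar w_k)|\ge1/2$. Markov's inequality gives the bound for $\mathsf D$. Under (A4) the last claim is Lemma \ref{lem:stab}(c). Otherwise, apply \eqref{eq:fluct} to $\bar w_k(\psi-\pi_k(\psi))$ off $\mathsf D$, and use the bound $2\sqrt N\|\psi\|_\infty$ on $\mathsf D$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:unif}}\label{app:unif}

\begin{proof}
By Scheff\'e's lemma, $\pi_k^s\to\pi_k^0$ and $\eta_k^s\to\eta_k^0$ in total variation. By a subsequence argument it suffices to consider $s_j\to0$ with $N_j$ either constant or tending to infinity.

Let $N_j$ be constant. The joint density of the particles and ancestor indices is a product of proposal densities and self-normalized weights. It converges pointwise, hence in $L^1$. The function $S_n$ is bounded and converges pointwise, so its moments converge.

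Let $N_j\to\infty$. We claim that, for uniformly bounded real functions $\psi_j\to\psi$ pointwise,
$$\sqrt{N_j}\,(\eta_k^{N_j}-\eta_k^{s_j})(\psi_j)\Rightarrow\mathcal N(0,\sigma_k^2(\psi)),$$
where $\sigma_k^2(\psi)$ does not depend on the sequences. We may assume $\eta_k^{s_j}(\psi_j)=0$. The left side is then
$$\sqrt{N_j}\big\{\eta_k^{N_j}(\psi_j)-\mu_{k-1}(\psi_j^\flat)\big\}+\frac{\sqrt{N_j}\,\eta_{k-1}^{N_j}(\bar w_{k-1}^{s_j}\psi_j^\flat)}{\Gamma_{k-1}(1)},$$
with no second term if $k=1$. The functions $\bar w_{k-1}^{s_j}\psi_j^\flat$ are centered, uniformly bounded and pointwise convergent. Also $\Gamma_{k-1}(1)\to1$ in probability. By induction, the second term has a Gaussian limit.

Given the past, the first term is a normalized sum of bounded centered i.i.d.~variables. Their variance tends in probability to $\eta_k^0(\psi^2)$, by Lemma \ref{lem:fluct}. So its conditional characteristic function tends in probability to that of $\mathcal N(0,\eta_k^0(\psi^2))$. Since the second term is measurable with respect to the past, the claim follows.

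Take $k=n$ and $\psi_j=\bar w_n^{s_j}(\varphi-\pi_n^{s_j}(\varphi))$. Then $S_n$ has the same Gaussian limit along $(s_j,N_j)$ and along $(0,N_j)$. All its moments are bounded by Lemma \ref{lem:fluct}, so the two $r$-th absolute moments have the same limit.
\end{proof}

\subsection{Perturbation of the Exact Filter}\label{app:exact}

From here through Appendix \ref{app:main} we assume (A2). We differentiate integrals in the noise parameter only when the first two derivatives of the integrand are bounded in $L^1$, uniformly in that parameter. By Fubini's theorem the integral then has an absolutely continuous derivative, and one may differentiate under the integral sign. Second derivatives are understood almost everywhere, which suffices for Taylor's formula with integral remainder.

\begin{lem}\label{lem:exact}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] $\pi_k^s(L^p)\le C$ and $|\partial_s^j\pi_k^s(\varphi)|\le C$ for $j=1,2$. The bounds in (A2) 2.~hold for $\bar w_k^s$. If (A3) holds, then it holds for $\bar w_k^s$, and $\partial_s\pi_k^s(\varphi)=0$ at $s=0$.
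\item[(b)] For each $s$ there is a Markov kernel $K_k(z,\cdot)=(1-\alpha_k(z))\delta_z+\alpha_k(z)\varsigma_k$ on $\mathsf Z$, where $0\le\alpha_k\le1$ and $\varsigma_k$ has a density, such that
$$\pi_k^sK_k=\pi_k^\star,\qquad\|\alpha_k\|_{L^p(\pi_k^s)}\le C\eps .$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) The moment bound follows by induction from $Q_k\le Bq_k$ and (A2) 3. Under (A4) use instead $q_k(L^p)(v')\le C\,q_k(L^{2p})(v_0)^{1/2}\le C$.

Denote derivatives in $s$ by dots, and put $a_k=\dot\pi_k/\pi_k$ and $b_k=\ddot\pi_k/\pi_k$, with $a_0=b_0=0$. Let $E_k$ be expectation under $\pi_{k-1}(dv')Q_k(v',dv)$, which is at most $B\eta_k$. Let $T_k\psi=E_k[\psi\,|\,v]-E_k[\psi]$. Differentiating \eqref{eq:filter} gives
$$a_k=T_k\psi_k,\qquad \dot c_k/c_k=E_k[\psi_k],\qquad b_k=T_k\psi_k'-2a_k\dot c_k/c_k,\qquad \ddot c_k/c_k=E_k[\psi_k'],$$
where
$$\psi_k=a_{k-1}+\dot g_k/g_k,\qquad \psi_k'=b_{k-1}+2a_{k-1}\dot g_k/g_k+\ddot g_k/g_k .$$
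The functions $\dot g_k/g_k$ and $\ddot g_k/g_k$ have bounded moments of all orders under $E_k$, and $T_k$ is bounded on each $L^p$. By induction, first for $a_k$ and then for $b_k$,
\begin{equation}\label{eq:scores}
\|a_k\|_{L^p(\pi_k)}+\|b_k\|_{L^p(\pi_k)}+|\dot c_k/c_k|+|\ddot c_k/c_k|\le C .
\end{equation}

Now assume (A4). For a function $\psi$ on $\mathsf E$ and $\nu=\psi\pi_j$, the function $T_l\cdots T_{j+1}\psi$ is the $\pi_l$-density of $\nu Q_{j,l}-\nu(h_{j,l})\pi_l$. By Lemma \ref{lem:stab}(b) its $L^1(\pi_l)$-norm is at most $C\rho^{l-j}\|\psi\|_{L^1(\pi_j)}$. By Lemma \ref{lem:stab}(a), each $T_l$ is bounded from $L^1(\pi_{l-1})$ to $L^p(\pi_l)$. Hence $T_l\cdots T_{j+1}$ has norm at most $C\rho^{l-j}$ from $L^p(\pi_j)$ to $L^p(\pi_l)$. Unrolling the two recursions now gives \eqref{eq:scores} uniformly in time.

Let $\varpi^s$ be the $z$-marginal density of $\pi_k^s$. Under (A3), the derivative of $\prod_{l\le k}g_l^s$ at $s=0$ integrates to zero over the noise coordinates. Therefore $\dot c_k=0$ and $\dot\varpi=0$ at $s=0$. Together with \eqref{eq:scores}, this proves (a).

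(b) Take $\alpha_k=(1-\varpi^0/\varpi^s)_+$ and $\varsigma_k\propto(\varpi^0-\varpi^s)_+$, with $\varsigma_k=\varpi^0$ if the two densities agree. Then $\pi_k^sK_k=\pi_k^\star$. Since $1-t\le p(1-t^{1/p})$ on $[0,1]$,
$$\|\alpha_k\|_{L^p(\pi_k^s)}\le p\,\|(\varpi^s)^{1/p}-(\varpi^0)^{1/p}\|_{L^p(dz)} .$$
Let $\bar a,\bar b$ be the conditional means of $a_k,b_k$ given $z$. The first two derivatives of $\varpi^{1/p}$ are $\varpi^{1/p}\bar a/p$ and $\varpi^{1/p}\{\bar b-(1-1/p)\bar a^2\}/p$. They are bounded in $L^p(dz)$ by \eqref{eq:scores}, and under (A3) the first vanishes at zero. Taylor's formula completes the proof.
\end{proof}

\subsection{Backward Functions of the Degenerate Noise PF}

In proving \eqref{eq:weak} we may assume $r\ge2$. By Lemma \ref{lem:fluct} we may also subtract a bounded constant from $F$, so that
\begin{equation}\label{eq:center}
\E^0[F(S_n)]=0 .
\end{equation}

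Let $\cM$ be the set of nonnegative measures on $\mathsf Z$ of mass at most $B$. Call $U:\cM\to\R$ \emph{smooth} if it is $\mathcal C^2$ on the convex hull of each finite set, and its derivatives $DU(\gamma)[\nu]$ and $D^2U(\gamma)[\nu,\nu']$ are integrals of bounded, jointly measurable functions against $\nu$ and $\nu\otimes\nu'$. Norms of derivatives are taken with respect to total variation. For $\phi:\mathsf Z\to\mathsf H$ with $\|\phi\|_\infty\le C$, put $\cV_\phi(\gamma)=1+\sqrt N|\gamma(\phi)|$. We write $U\in\mathsf C(\kappa,\phi)$ if $U$ is smooth and
$$\|D^jU(\gamma)\|\le\kappa N^{j/2}\,\cV_\phi(\gamma)^r,\qquad j=0,1,2 .$$

A weighted particle is an element of $\cM$, so its law is a measure on $\cM$. For a finite signed measure $\Theta$ on $\cM$, define its barycenter $\langle\Theta\rangle=\int\zeta\,\Theta(d\zeta)$ and
\begin{align*}
\|\Theta\|_{(1)}&=\sup\{|\Theta(\psi)|:\ |\psi|\le1,\ \psi\text{ is measurable and $1$-Lipschitz}\},\\
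\|\Theta\|_{(2)}&=\sup\{|\Theta(\psi)|:\ \psi\text{ is smooth},\ \|D^j\psi\|\le1\text{ for }j=0,1,2\}.
\end{align*}
Then $|\Theta(1)|\le\|\Theta\|_{(2)}\le\|\Theta\|_{(1)}\le\|\Theta\|$ and $\|\langle\Theta\rangle\|\le B\|\Theta\|_{(1)}$. For a nonnegative measure $\Lambda$ on $\cM$ of mass at most $B$, set
$$\cB U(\Lambda)=\frac{\chi(\Lambda(1))}{\Lambda(1)^N}\int U\Big(\frac1N\sum_{i=1}^N\zeta_i\Big)\Lambda(d\zeta_1)\cdots\Lambda(d\zeta_N),$$
with $\cB U(0)=0$. This operator describes one sampling step.

\begin{lem}\label{lem:sample}
Let $U\in\mathsf C(\kappa,\phi)$ and $\cV=\cV_\phi(\langle\Lambda\rangle)$. Then
\begin{equation}\label{eq:B1}
|D^j\cB U(\Lambda)[\Theta_1,\dots,\Theta_j]|\le C\kappa N^{j/2}\cV^r\prod_{i=1}^j\|\Theta_i\|_{(1)},\qquad j=0,1,2 .
\end{equation}
If $\Theta(1)=0$, then
\begin{equation}\label{eq:B2}
|D\cB U(\Lambda)[\Theta]|\le C\kappa\cV^r\big(\sqrt N\|\langle\Theta\rangle\|+\|\Theta\|_{(2)}\big).
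\end{equation}
\end{lem}

\begin{proof}
First let $\Lambda$ be a probability measure and let the directions have mass zero. For the $j$-th derivative put $\gamma=N^{-1}\sum_{i\le N-j}\zeta_i$, with $\zeta_i$ i.i.d.~from $\Lambda$; if $j>N$ the derivative is zero. By \eqref{eq:mz}, $\E[\cV_\phi(\gamma)^r]\le C\cV^r$. This settles $j=0$. Adding a measure of mass at most $2B/N$ to $\gamma$ changes $\cV_\phi(\gamma)$ by at most a constant factor.

For $j=1$, let $\psi(\zeta)=N\{U(\gamma+\zeta/N)-U(\gamma)\}-DU(\gamma)[\zeta]$. Then
$$D\cB U(\Lambda)[\Theta]=\E\big[DU(\gamma)[\langle\Theta\rangle]+\Theta(\psi)\big].$$
The bound on $D^2U$ shows that $\psi$, $D\psi$ and $D^2\psi$ are bounded by $C\kappa\cV_\phi(\gamma)^r$. This gives \eqref{eq:B2}, and hence \eqref{eq:B1} for $j=1$.

For $j=2$, the derivative is $N(N-1)\E[(\Theta_1\otimes\Theta_2)(\Psi)]$, where
$$\Psi(\zeta,\zeta')=U(\gamma+(\zeta+\zeta')/N)-U(\gamma+\zeta/N)-U(\gamma+\zeta'/N)+U(\gamma).$$
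Each of $\Psi$, $D_\zeta\Psi$, $D_{\zeta'}\Psi$ and $D_\zeta D_{\zeta'}\Psi$ is bounded by $C\kappa\cV_\phi(\gamma)^r/N$. Thus $\zeta\mapsto\Theta_2(\Psi(\zeta,\cdot))$ has supremum and Lipschitz constant at most $C\kappa\cV_\phi(\gamma)^r\|\Theta_2\|_{(1)}/N$. This gives \eqref{eq:B1} for $j=2$.

In general $\cB U(\Lambda)=\chi(\Lambda(1))\cB U(\Lambda/\Lambda(1))$, and we need only consider $\Lambda(1)\ge1/(2B)$. There $\cV_\phi(\langle\Lambda\rangle/\Lambda(1))\le2B\cV$. The first two derivatives of $\Lambda\mapsto\Lambda/\Lambda(1)$ have mass zero and are bounded for $\|\cdot\|_{(1)}$. The first equals $\Theta/\Lambda(1)$ if $\Theta(1)=0$. Both bounds now follow from the chain rule.
\end{proof}

Let $\Lambda_k^\star(z',\cdot)$ be the law of $\bar w_k^\star(z',z)\delta_z$ when $z\sim q_k^\star(\cdot|z')$. Define
$$U_n(\gamma)=\chi(\gamma(1))\,F\Big(\sqrt N\,\frac{\gamma(\varphi-\pi_n^\star(\varphi))}{\gamma(1)}\Big),\qquad U_{k-1}(\gamma)=\cB U_k(\gamma\Lambda_k^\star).$$

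\begin{lem}\label{lem:backward}
There are $\kappa_k$ and $\phi_k$, $1\le k\le n$, such that
$$U_k\in\mathsf C(\kappa_k,\phi_k),\qquad \pi_k^\star(\phi_k)=0,\qquad\|\phi_k\|_\infty\le C,\qquad\sum_{k=1}^n\kappa_k\le C .$$
\end{lem}

\begin{proof}
Direct differentiation gives $U_n\in\mathsf C(C,\varphi-\pi_n^\star(\varphi))$. Since $\langle\gamma\Lambda_k^\star\rangle=\gamma Q_k^\star$, \eqref{eq:B1} shows that $U_k\in\mathsf C(\kappa,\phi)$ implies $U_{k-1}\in\mathsf C(C\kappa,Q_k^\star\phi)$. This proves the lemma when constants may depend on $n$.

Now assume (A4). The same argument covers $k\ge n-2$. For $k\le n-3$ we find other functions $\phi_k$, with $\kappa_k=C\rho^{n-k}$. Let $\E_{k,\mu}$ refer to the degenerate noise PF on $\mathsf Z$, started from the probability measure $\mu$ at time $k$. The cutoffs equal one, so $U_k(\mu)=\E_{k,\mu}[F(S_n)]$.

\emph{Step 1: Poisson clocks.} Give particle $i$ at time $k+1$ an independent Poisson process whose rate is its weight $\bar w_{k+1}^\star$. In the superposition of these processes, the labels of successive arrivals are i.i.d.~with probabilities proportional to the weights. So the first $N$ labels realize the resampling step. Let $\mathbf y\in\mathsf Z^N$ be the resulting vector of parents for time $k+2$.

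Put $\tau=2B$. Let $o^i$ consist of the position of particle $i$ and its clock on $[0,\tau]$, but not its parent or weight. The $o^i$ are i.i.d.~with law $\mu R$, where $R=R_{k+1}$ is a Markov kernel. Relative to Lebesgue measure and a unit rate Poisson process, $R(z',\cdot)$ has density
$$q_{k+1}^\star(z|z')\,\omega^Je^{-(\omega-1)\tau},\qquad\omega=\bar w_{k+1}^\star(z',z),$$
where $J$ is the number of arrivals. Let $\mathsf G$ be the event that there are at least $N$ arrivals in total by time $\tau$. On $\mathsf G$, $\mathbf y$ is a function of $o^{1:N}$. Given the parents and positions, the total count is Poisson with mean at least $2N$. Hence $\mathsf G^c$ has conditional probability at most $(2/e)^N$, by Chernoff's bound.

Since $\omega\in[1/B,B]$, (A4) gives $\int(dR(z',\cdot)/dR(z'',\cdot))^2dR(z'',\cdot)\le C_2e^{\tau B^3}$. By convexity and Minkowski's inequality, for every signed measure $\nu$,
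\begin{equation}\label{eq:score}
\|d(\nu R)/d(\mu R)\|_{L^2(\mu R)}\le C\|\nu\| .
\end{equation}
For $k<n$ define
$$\hat\phi_k(z')=\frac{dR(z',\cdot)}{d(\pi_k^\star R)}-1\in L^2(\pi_k^\star R),\qquad \cW_k=\cV_{\hat\phi_k}^{\,r}.$$
Then $\hat\phi_k$ is bounded and $\pi_k^\star$-centered. Also $|\mu(\hat\phi_k)|^2$ is the chi-square divergence of $\mu R$ from $\pi_k^\star R$. Since $Q_{k+1}^\star(\psi)=R(\psi J/\tau)$, Cauchy--Schwarz gives $\|\mu Q_{k+1}^\star-\pi_{k+1}^\star\|\le C|\mu(\hat\phi_k)|$. Lemma \ref{lem:stab}(c) therefore yields a constant $C_0$ with
\begin{equation}\label{eq:drift}
\E_{k,\mu}[\cW_l(\mu_l)]\le C_0+C_0\rho^{l-k}\cW_k(\mu)\quad(k<l<n),\qquad|U_k(\mu)|\le C_0\cW_k(\mu)\quad(k<n).
\end{equation}

\emph{Step 2: overlap.} Let $W=\cW_k(\mu)+\cW_k(\mu')$ and suppose $W\le8C_0$. We claim that the laws of $\mathbf y$ started from $\mu$ and $\mu'$ have overlap at least some $\delta\in(0,1]$, independent of $N$ and $k$.

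The squared Hellinger distance is at most the chi-square divergence. By the triangle inequality, the Hellinger affinity of $\mu R$ and $\mu'R$ is at least $1-C/N$. Affinities multiply over products, and the overlap is at least half the squared affinity. So for $N>C$ the laws of $\mathbf y$ have overlap at least $\frac12(1-C/N)^{2N}-(2/e)^N$. This is bounded away from zero for $N\ge N_0$, where $N_0$ is a constant.

For $N<N_0$, Lemma \ref{lem:stab}(a) allows all positions at time $k+1$ to be matched with probability at least $C^{-N}$. Every resampling probability is at least $1/(B^2N)$. So all ancestor indices can then be matched with probability at least $B^{-2N}$. This proves the claim.

\emph{Step 3: geometric decay.} We follow \cite{hm}. Fix $\ell\ge2$ with $C_0\rho^\ell\le1/2$. Put $\beta=\delta/(2C_0)$ and
$$d_k(\mu,\mu')=\mathbf 1\{\mu\ne\mu'\}\{2+\beta\cW_k(\mu)+\beta\cW_k(\mu')\}.$$
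Let $\mu\ne\mu'$ and $k+\ell<n$. Couple the two vectors $\mathbf y$ maximally, and let the two PFs evolve together if these agree. By \eqref{eq:drift},
$$\E[d_{k+\ell}(\mu_{k+\ell},\mu'_{k+\ell})]\le2\,\mathbb P(\mathbf y\ne\mathbf y')+\delta+\beta W/2 .$$
If $W\le8C_0$, the right side is at most $2-\delta+\beta W/2\le(1-\delta/2)d_k(\mu,\mu')$. Otherwise $\beta W>4\delta$, and it is at most
$$2+\tfrac34\beta W\le\tfrac{2+3\delta}{2+4\delta}\,d_k(\mu,\mu').$$
The $d_k$-Lipschitz constant of $U_k$ is at most $C$ for all $k<n$, by \eqref{eq:drift}. We have just shown that it shrinks by a fixed factor with every $\ell$ backward steps. Hence $|U_k(\mu)-U_k(\mu')|\le C\rho^{n-k}d_k(\mu,\mu')$. Average over $\mu'$ distributed as the time-$k$ output of the degenerate noise PF started at time zero. By \eqref{eq:center} and \eqref{eq:drift},
\begin{equation}\label{eq:decay}
|U_k(\mu)|\le C\rho^{n-k}\cW_k(\mu),\qquad k<n .
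\end{equation}

\emph{Step 4: derivatives.} Let $k\le n-3$ and $H(\mathbf y)=\E[U_{k+2}(\mu_{k+2})\,|\,\mathbf y]$. This function does not depend on $\mu$. By \eqref{eq:drift} and \eqref{eq:decay},
$$\E_{k,\mu}[H^2]^{1/2}\le C\rho^{n-k}\cW_k(\mu),\qquad\|H\|_\infty\le C\rho^{n-k}N^{r/2}.$$
For the first bound we use Lemma \ref{lem:stab}(c) with $p=2r$. Write $H\mathbf 1_{\mathsf G}=H_1(o^{1:N})$. Let $H_2$ be the conditional mean of $H\mathbf 1_{\mathsf G^c}$ given the $N$ parents drawn from $\mu$. Then
$$U_k(\mu)=(\mu R)^{\otimes N}(H_1)+\mu^{\otimes N}(H_2),\qquad\|H_2\|_\infty\le(2/e)^N\|H\|_\infty .$$
The first two derivatives of the second term have norm at most $N^2\|H_2\|_\infty\le C\rho^{n-k}$.

For $\nu$ of mass zero, let $a_\nu=d(\nu R)/d(\mu R)$, which has mean zero under $\mu R$. The first two derivatives of the first term are
$$\E_{k,\mu}\Big[H_1\sum_ia_\nu(o^i)\Big]\qquad\text{and}\qquad\E_{k,\mu}\Big[H_1\sum_{i\ne j}a_\nu(o^i)a_{\nu'}(o^j)\Big].$$
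By independence and \eqref{eq:score}, the two sums have $L^2$-norms at most $C\sqrt N\|\nu\|$ and $CN\|\nu\|\|\nu'\|$. Cauchy--Schwarz bounds the $j$-th derivative by $C\rho^{n-k}N^{j/2}\cW_k(\mu)$. Finally $U_k(\gamma)=\chi(\gamma(1))U_k(\gamma/\gamma(1))$, and the chain rule gives $U_k\in\mathsf C(C\rho^{n-k},\hat\phi_k)$.
\end{proof}

\subsection{Estimates for One Particle}

Fix $s$ and $k\ge2$. Write $\xi=(v'',v')$, with $v'=(z',e')$, for a pair at time $k-1$. Let
$$\theta(\xi)=\bar w_{k-1}^s(\xi)\,\delta_{v'},\qquad\bar\theta(\xi)=E[\theta\,|\,v'',z'],$$
where the expectation is over $e'$ under $q_{k-1}^s(\cdot|v'')$ conditioned on $z'$. We say that a function of $\xi$ is $\cO(a)$ if, for each $p$, it is dominated by a function of $L^p(\eta_{k-1}^s)$-norm at most $Ca$. By Jensen's inequality and $\bar w\le B$,
\begin{equation}\label{eq:transfer}
\|\bar\theta(\psi)\|_{L^p(\eta_{k-1})}\le\|\theta(\psi)\|_{L^p(\eta_{k-1})}\le B\|\psi\|_{L^p(\pi_{k-1})},\qquad\|Q_k\psi\|_{L^p(\pi_{k-1})}\le B\|\psi\|_{L^p(\pi_k)} .
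\end{equation}

We use the following Markov kernels from $\mathsf E$ to $\cM$.
\begin{itemize}
\item For $t\in[0,s]$, $\Lambda^t(v',\cdot)$ is the law of $\bar w_k^t(v',v)\delta_z$ under $q_k^t(\cdot|v')$. Thus $\Lambda^0=\Lambda_k^\star$.
\item $\Lambda^+(v',\cdot)$ is the law of $\bar w_k^s(v',v)K_k(z,\cdot)$ under $q_k^s(\cdot|v')$.
\item $\Lambda^-=K_{k-1}\Lambda^0$.
\end{itemize}
Set $\Xi=\Lambda^+-\Lambda^-$. By Lemma \ref{lem:exact}(b),
\begin{equation}\label{eq:bary}
\langle\pi_{k-1}^s\Lambda^+\rangle=\pi_k^sK_k=\pi_k^\star=\pi_{k-1}^\star Q_k^\star=\langle\pi_{k-1}^s\Lambda^-\rangle .
\end{equation}

\begin{lem}\label{lem:local}
\begin{enumerate}
\item[(a)] $\|(\theta-\bar\theta)\Lambda^\pm\|_{(1)}=\cO(s)$.
\item[(b)] $\|\bar\theta\,\Xi\|_{(2)}=\cO(\eps)$.
\item[(c)] There is a Hilbert space $\mathsf H$ of measures on $\mathsf Z$, with norm dominating total variation, in which $|\langle\bar\theta\,\Xi\rangle|=\cO(\eps)$. Moreover $\eta_{k-1}^s(\langle\bar\theta\,\Xi\rangle)=0$.
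\end{enumerate}
\end{lem}

\begin{proof}
At each $v'$ we have
\begin{equation}\label{eq:Kerr}
\|\Lambda^+-\Lambda^s\|_{(1)}\le2Q_k^s(\alpha_k)(v'),\qquad\|\Lambda^--\Lambda^0\|_{(1)}\le2\alpha_{k-1}(z').
\end{equation}
Both right sides have $L^p(\pi_{k-1}^s)$-norm at most $C\eps$, by Lemma \ref{lem:exact} and \eqref{eq:transfer}.

(a) By (A2) and Lemma \ref{lem:exact}(a),
$$\|\Lambda^s-\Lambda^0\|_{(1)}\le\int|q_k^s-q_k^0|\,dv+\int|\bar w_k^s-\bar w_k^0|\,q_k^0\,dv\le CsL(v')^m .$$
The measure $\Theta_0=\bar w_{k-1}^0(\xi)\Lambda^0(z',\cdot)$ does not depend on $e'$, and
$$\|\theta\Lambda^\pm-\Theta_0\|_{(1)}\le|\bar w_{k-1}^s-\bar w_{k-1}^0|+\bar w_{k-1}^s\|\Lambda^\pm-\Lambda^0\|_{(1)}=\cO(s).$$
Here we used \eqref{eq:transfer}, \eqref{eq:Kerr} and $\eps\le s$. Averaging over $e'$ gives the same estimate for $\bar\theta\Lambda^\pm-\Theta_0$. This proves (a).

For (b) and (c) we need an averaging estimate. Let $\mathcal A$ be a class of functions $A^t(v')$ with $|\partial_t^jA^t|\le CL^m$ for $j=1,2$. If (A3) holds, suppose also that $a=\partial_tA^t|_{t=0}$ satisfies $\int a(z',e')p_{k-1}(e')de'=0$. We claim that
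\begin{equation}\label{eq:avg}
\sup_{A\in\mathcal A}|\bar\theta(A^s-A^0)|=\cO(\eps).
\end{equation}
Without (A3) this follows from \eqref{eq:transfer}. With (A3), Taylor's formula reduces it to $\sup_{A}|\bar\theta(a)|=\cO(s)$. Fix $(v'',z')$ and put
$$\varrho^t=\int q_{k-1}^t\,de',\qquad \omega^t=\frac1{\varrho^t}\int a\,\bar w_{k-1}^tq_{k-1}^t\,de' .$$
Then $\omega^0=0$ and $\omega^s=\bar\theta(a)$. By (A2) 2.~and H\"older's inequality,
$$\big|\partial_t\{(\varrho^t)^{1/p}\omega^t\}\big|\le CL(v'')(\varrho^t)^{1/p-1}\int L(v')^{m+1}q_{k-1}^t\,de'\le CL(v'')\Big(\int L(v')^{(m+1)p}q_{k-1}^t\,de'\Big)^{1/p}.$$
The right side does not depend on $A$. Its norm in $L^p(\pi_{k-2}^s(dv'')dz')$ is at most $C$, uniformly in $t$. Integrating over $t\in[0,s]$ proves the claim, because $(v'',z')$ has law $\pi_{k-2}^s(dv'')\varrho^sdz'$ under $\eta_{k-1}^s$.

(b) Take $A^t(v')=\int\psi(\bar w_k^t\delta_z)q_k^t\,dv$, with $\psi$ as in the definition of $\|\cdot\|_{(2)}$. The derivative bounds follow from (A2). At $t=0$ the first derivative is
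$$\int\Big\{\psi(\bar w_k^\star\delta_z)\,\partial_t\log q_k^t+\bar w_k^\star\,D\psi(\bar w_k^\star\delta_z)[\delta_z]\,\partial_t\log\bar w_k^t\Big\}\Big|_{t=0}\,p_k(e)q_k^\star(z|z')\,dv .$$
Under (A3) its mean over $e'\sim p_{k-1}$ is zero. So \eqref{eq:avg} gives $\|\bar\theta(\Lambda^s-\Lambda^0)\|_{(2)}=\cO(\eps)$. Now use \eqref{eq:Kerr} and \eqref{eq:transfer}.

(c) Let $\lambda$ be the average of three probability densities on $\mathsf Z$: the $z$-marginal of $\lambda_k$, $\varsigma_k$, and $\varsigma_{k-1}q_k^\star$. Let $\mathsf H$ consist of the densities $\nu$ with $|\nu|^2=\int\nu^2/\lambda<\infty$. Then
$$\|\nu\|\le|\nu|,\qquad|\varsigma_k|\le\sqrt3,\qquad|\varsigma_{k-1}Q_k^\star|\le\sqrt3B .$$
By Cauchy--Schwarz in $e$ and (A2) 3., for any function $\psi(v)$,
\begin{equation}\label{eq:hilbert}
\Big|\int\psi\,q_k^t\,de\Big|^2\le3\int\frac{\psi^2(q_k^t)^2}{\lambda_k}\,dv\le CL(v')\int\psi^2L\,q_k^t\,dv .
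\end{equation}
At each $v'$ we have the decomposition
$$\langle\Xi\rangle=\langle\Lambda^s-\Lambda^0\rangle+\big\{Q_k^s(\alpha_k)\,\varsigma_k-\alpha_k\langle\Lambda^s\rangle\big\}-\alpha_{k-1}(z')\big\{\varsigma_{k-1}Q_k^\star-\langle\Lambda^0\rangle\big\}.$$
For the first term, let $A^t$ be the inner product of $\langle\Lambda^t\rangle$ with an arbitrary unit vector of $\mathsf H$. The derivative bounds follow from \eqref{eq:hilbert}, and the centering from (A3), so \eqref{eq:avg} applies. By \eqref{eq:hilbert}, the other two terms have norm at most
$$C\big\{Q_k^s(\alpha_k)+(L\,Q_k^s(\alpha_k^2L))^{1/2}+\alpha_{k-1}L^m\big\}(v').$$
This has $L^p(\pi_{k-1}^s)$-norm at most $C\eps$, by Lemma \ref{lem:exact}, \eqref{eq:transfer} and H\"older's inequality. Another use of \eqref{eq:transfer} gives the bound in (c). The mean is zero by \eqref{eq:bary}, since $\eta_{k-1}^s(\bar\theta)=\pi_{k-1}^s$.
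\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
Define
$$J_0=\E^0[\chi_nF(S_n)],\qquad J_k=\E^s[\chi_{k-1}U_k(\Gamma_kK_k)],\quad1\le k\le n .$$
Thus $J_k$ corresponds to running the low noise PF up to time $k$, applying $K_k$, and continuing with the degenerate noise PF. Steps 1 and 2 show that
\begin{equation}\label{eq:onestep}
|J_k-J_{k-1}|\le C\kappa_k\eps .
\end{equation}
For $k\ge2$, conditioning on time $k-1$ and the definition of $U_{k-1}$ give
$$J_k=\E^s[\chi_{k-2}\,\cB U_k(\Gamma_{k-1}\Lambda^+)],\qquad J_{k-1}=\E^s[\chi_{k-2}\,\cB U_k(\Gamma_{k-1}\Lambda^-)].$$

\emph{Step 1: averaging the noise coordinates.} Let $\mathcal G_i$ be generated by the history up to time $k-2$, the parents and $z$-coordinates of all particles at time $k-1$, and the noise coordinates of the first $i$ of them. Write $\theta^i=\theta(\xi_{k-1}^i)$ and $\bar\theta^i=\bar\theta(\xi_{k-1}^i)$. The noise coordinates are independent given $\mathcal G_0$, so
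$$\Gamma^{(i)}:=\E^s[\Gamma_{k-1}\,|\,\mathcal G_i]=\frac1N\sum_{j\le i}\theta^j+\frac1N\sum_{j>i}\bar\theta^j .$$
The functions $v'\mapsto\langle\Lambda^\pm(v',\cdot)\rangle(\phi_k)$ are bounded, and they are $\pi_{k-1}^s$-centered by \eqref{eq:bary}. Hence \eqref{eq:fluct} and the conditional Jensen inequality give, for all $i$ and $p$,
\begin{equation}\label{eq:V}
\big\|I_{k-2}\,\cV_{\phi_k}(\langle\Gamma^{(i)}\Lambda^\pm\rangle)\big\|_p\le C .
\end{equation}
Since $\cV_{\phi_k}$ is convex, this also controls its supremum over the segments used below.

Expand $\cB U_k(\Gamma^{(i)}\Lambda^\pm)$ to second order about $\Gamma^{(i-1)}\Lambda^\pm$. The increment is $(\theta^i-\bar\theta^i)\Lambda^\pm/N$, so the linear term has mean zero given $\mathcal G_{i-1}$. For the remainder, use \eqref{eq:B1} with $j=2$, Lemma \ref{lem:local}(a), \eqref{eq:fluct}, \eqref{eq:V} and Cauchy--Schwarz. After multiplication by $\chi_{k-2}$, its mean absolute value is at most $C\kappa_kN(s/N)^2$. Summing over $i$,
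$$\big|\E^s\big[\chi_{k-2}\{\cB U_k(\Gamma_{k-1}\Lambda^\pm)-\cB U_k(\Gamma^{(0)}\Lambda^\pm)\}\big]\big|\le C\kappa_ks^2\le C\kappa_k\eps .$$

\emph{Step 2: changing the kernel.} The measure $\Gamma^{(0)}\Xi=N^{-1}\sum_i\bar\theta^i\Xi$ has mass zero. Lemma \ref{lem:local}(b) and the first term of \eqref{eq:fluct} give
$$\big\|I_{k-2}\|\Gamma^{(0)}\Xi\|_{(2)}\big\|_2\le C\eps .$$
Lemma \ref{lem:local}(c) and the second term of \eqref{eq:fluct} give
$$\big\|I_{k-2}\sqrt N\|\langle\Gamma^{(0)}\Xi\rangle\|\big\|_2\le C\eps .$$
Integrate \eqref{eq:B2} along the segment from $\Gamma^{(0)}\Lambda^-$ to $\Gamma^{(0)}\Lambda^+$ and use \eqref{eq:V}. We obtain
$$\E^s\big[\chi_{k-2}\,|\cB U_k(\Gamma^{(0)}\Lambda^+)-\cB U_k(\Gamma^{(0)}\Lambda^-)|\big]\le C\kappa_k\eps .$$
This proves \eqref{eq:onestep} for $k\ge2$.

For $k=1$, define $\Lambda^t$ and $\Lambda^+$ as before, at the single point $v'=v_0$. Then $J_1=\cB U_1(\Lambda^+)$ and $J_0=\cB U_1(\Lambda^0)$. Both measures have barycenter $\pi_1^\star$, at which $\cV_{\phi_1}=1$. Under (A3), the derivative displayed in the proof of Lemma \ref{lem:local}(b) is now zero. With or without (A3), Taylor's formula and the first bound in \eqref{eq:Kerr} thus give $\|\Lambda^+-\Lambda^0\|_{(2)}\le C\eps$. Then \eqref{eq:B2} gives \eqref{eq:onestep}.

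By Lemma \ref{lem:backward} we conclude that $|J_n-J_0|\le C\eps$.

\emph{Step 3: the last kernel.} We have $J_n=\E^s[\chi_nF(S_n')]$, where $S_n'=\sqrt N(\mu_n-\pi_n^s)(K_n\varphi)$. Put $\psi=K_n\varphi-\varphi$, so that $|\psi|\le2\alpha_n$. Applying \eqref{eq:fluct} to $\bar w_n^s(\psi-\pi_n^s(\psi))$ gives
$$\|I_n(S_n'-S_n)\|_2\le C\|\alpha_n\|_{L^4(\pi_n^s)}\le C\eps .$$
Both $S_n$ and $S_n'$ have bounded moments, by Lemma \ref{lem:fluct}. The mean value theorem now yields
$$\big|\E^s[\chi_nF(S_n)]-\E^0[\chi_nF(S_n)]\big|\le C\eps .$$
Under (A4) we have $\chi_n=1$, so \eqref{eq:weak} is proved with $C$ independent of $n$.

\emph{Step 4: removing the cutoff.} Here constants may depend on $n$. Write
$$\mathcal R(t)=\E^t[(1-\chi_n)F(S_n)]=\int H^tP^t .$$
In this integral $P^t$ is the joint density of all particles and ancestor indices, and $H^t$ is $(1-\chi_n)F(S_n)$ as a function of them. Let $L_*$ be the largest value of $L$ over $v_0$ and all particles. By (A2) 2.~and Lemma \ref{lem:exact}(a),
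$$|\partial_t^j(H^tP^t)|\le CN^mL_*^m\,\mathbf 1_{\mathsf D}\,P^t,\qquad j=1,2 .$$
Indeed, $\log P^t$ is a sum of at most $2nN$ logarithms of proposal densities or self-normalized weights, each with first two derivatives bounded by $CL_*^4$. The function $H^t$ and its first two derivatives are bounded by $CN^{r/2+1}L_*^4$. They vanish off the event $\mathsf D$ of Lemma \ref{lem:fluct}, formed with the weights at parameter $t$.

By (A2) 3., the conditional mean of $\max_iL(v_k^i)^p$ given the past is at most $CN\max_iL(v_{k-1}^i)^m$. Hence $\E^t[L_*^p]\le CN^n$ for every $p$. The probability of $\mathsf D$ decays faster than every power of $N$, uniformly in $t$. By Cauchy--Schwarz, $|\mathcal R'|+|\mathcal R''|\le C$.

Suppose (A3) holds. At $t=0$, the derivative of $\pi_n^t(\varphi)$ vanishes. So $\partial_t(H^tP^t)/P^t$ is a linear combination of the variables $\partial_t\log q_k^t$ and $\partial_t\log\bar w_k^t$ at the pairs $\xi_k^i$. The coefficients depend only on the $z$-coordinates and the ancestor indices. Given these, the noise coordinates are independent with densities $p_k$. Hence $\mathcal R'(0)=0$. In either case $|\mathcal R(s)-\mathcal R(0)|\le C\eps$, and \eqref{eq:weak} follows.

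\emph{Step 5: other test functions.} For $r\ge2$, \eqref{eq:moments} is \eqref{eq:weak} applied to a multiple of $|y|^r$. For $r<2$ and $0<h\le1$, put $F_h(y)=(y^2+h^2)^{r/2}$. Then
$$\big|F_h(y)-|y|^r\big|\le h^r,\qquad|F_h|+|F_h'|+|F_h''|\le Ch^{r-2}(1+|y|)^2 .$$
So the $r$-th absolute moments of $S_n$ differ by at most $2h^r+C\eps h^{r-2}$. Choose $h=\eps^{1/2}$.

Finally, let $F$ be $1$-Lipschitz with $F(0)=0$. Convolution with $\mathcal N(0,h^2)$ changes it by at most $h$ and gives a second derivative bounded by $1/h$. So its two expectations differ by at most $2h+C\eps/h$. The same choice of $h$ and Kantorovich duality prove the Wasserstein bound.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:examples} and \ref{prop:sharp}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
For the optimal proposal, $w_k^s=\int g_k^s\,dv$ depends only on $v'$, and $q_k^0$ has the required product form. The densities are continuous, so (A1) will follow from (A2).

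1. The proposal is Gaussian with precision matrix
$$[V,-sA^+]^\top\Omega^{-1}[V,-sA^+]+\mathrm{diag}(0,\Sigma^{-1}).$$
This is positive definite and smooth in $s$, and does not depend on $v'$. The mean is an affine function of $b(u_{k-1}^s(v'))-x_k^\star$, with coefficients smooth in $s$. Up to a fixed factor, $w_k^s$ is the $\mathcal N(0,A\Omega A^\top+s^2\Sigma)$ density at $y_k-Ab(u_{k-1}^s(v'))-s\mathsf m$. Hence (A2) holds with $\lambda_k(v)\propto(1+|v|)^{-d_x-1}$ and $L(v)=(1+|v|)^m$, for $m$ large.

If $b$ and the data are bounded, these estimates are uniform in $k$. The weights then lie between two positive constants. For each $s$, the proposals have a common covariance and bounded means. This gives (A4).

2. Let $\mathsf t$ be the Student density, with $\vartheta$ degrees of freedom, and put $D=d_x+\vartheta$. The first two derivatives of $\log\mathsf t$ are bounded, and $\mathsf t(x+h)\le C(1+|h|)^D\mathsf t(x)$. Since $b$ and its derivatives are bounded,
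$$\frac{1}{C(1+|e|)^{D}}\le\frac{g_k^s(v',v)}{p_k(e)\,\mathsf t(x_k^\star+Vz)}\le C(1+|e|)^D,\qquad|\partial_s^j\log g_k^s|\le C(1+|e'|+|e|)^2$$
for $j=1,2$, with $C$ independent of $k$ and the data. Take $\lambda_k\propto p_k(e)\mathsf t(x_k^\star+Vz)$. Then $w_k^s$ is within a constant factor of $\int\mathsf t(x_k^\star+Vz)dz$, and $q_k^s/\lambda_k$ satisfies a two-sided bound of the form displayed. Moreover $\partial_s\log w_k^s$ is the $q_k^s$-mean of $\partial_s\log g_k^s$. The second derivative is the mean of $\partial_s^2\log g_k^s$ plus the variance of $\partial_s\log g_k^s$. Since $e$ has all moments under $\lambda_k$, (A2) and (A4) hold with $L(v)=(1+|e|)^m$.

If $\mathsf m=0$, the formulas for $g_k^s,w_k^s,q_k^s$ extend to negative $s$ and are invariant under $(s,e',e)\mapsto(-s,-e',-e)$. Their logarithmic derivatives at $s=0$ are therefore odd in $(e',e)$. This gives (A3).
\end{proof}

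\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $d_x=2$, $A=(1,0)$, $V=(0,1)^\top$, $\Sigma=1$ and $x_0=0$, so that $u_k^s(v)=(y_k-se,z)$. Data not specified below are zero. In both examples the assumptions follow from Proposition \ref{prop:examples}.

\emph{First example.} Let $b=0$, $n=1$ and $\varphi(z)=\mathbf 1\{z>1\}$. Let $\Omega$ have unit diagonal and off-diagonal entries $1/2$. The weights are constant, and the $z$-coordinates are i.i.d.~with law
$$\mathcal N\Big(-\frac{s\,\mathsf m}{2(1+s^2)},\ 1-\frac1{4(1+s^2)}\Big).$$
Put $P(s)=\pi_1^s(\varphi)$. Then $0<P(0)<1/2$. For small $s$, $|P(s)-P(0)|$ is of exact order $s^2$ if $\mathsf m=0$, and of exact order $s$ if $\mathsf m=1$. By the central limit theorem and \eqref{eq:mz}, as $N\to\infty$ the moment $\E^s[|S_1|^r]$ tends to a fixed positive multiple of $\{P(s)(1-P(s))\}^{r/2}$. This gives the lower bound $c\Delta$ when $\mathsf m=0$, which settles $r\ge2$. It gives $c\Delta^{1/2}$ when $\mathsf m=1$. The variance displayed above is larger for $s>0$ than for $s=0$. So the ratio of the $z$-marginals of $q_1^s$ and $q_1^0$ is unbounded, and \eqref{eq:dom} fails.

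\emph{Second example.} Let $\mathsf m=0$, $\Omega=I$, $b(x)=(\sin x_1,0)$, $y_2=1$, $n=N=2$ and $\varphi(z)=\mathrm{sign}(z)$. At time one the weights are equal, and the noise coordinates $e^1,e^2$ are independent $\mathcal N(0,1/(1+s^2))$ variables. At time two, a child of particle $i$ has log-weight
$$\ell^i=-\frac{\{1+\sin(se^i)\}^2}{2(1+s^2)},$$
up to a common constant. The $z$-coordinates of the children are independent standard Gaussians, independent of the weights, and $\pi_2^s(\varphi)=0$.

If the two signs agree, then $|S_2|=\sqrt2$ for every $s$. If they differ and the parents coincide, then $S_2=0$. The remaining case has probability $1/4$, so
$$\E^s[|S_2|^r]-\E^0[|S_2|^r]=\frac{2^{r/2}}4\,\E\Big[\Big|\tanh\frac{\ell^1-\ell^2}2\Big|^r\Big].$$
As $s\downarrow0$, $(\ell^1-\ell^2)/s$ converges in law to $\mathcal N(0,2)$. By Fatou's lemma the right side is at least $cs^r=c\Delta^{r/2}$ for small $s$. This settles $r<2$.
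\end{proof}

\end{document}
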